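# How Many Model Evaluations Does LandscapeSHAP Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** LandscapeSHAP divides the prediction of a model trained on persistence landscapes among the $N$ points of a persistence diagram. For nonlinear models it is estimated by permutation sampling, which costs $N$ model evaluations per permutation. We study how far this cost can be reduced for a black-box Lipschitz model on $K\le N$ layers. Our error is the expected sum of the absolute errors of all Shapley values, measured as a fraction $\varepsilon$ of an a priori bound on the total credit. We give a nonadaptive estimator that uses $O(\varepsilon^{-2}\log(e/\varepsilon)\log^2(eN/K))$ evaluations.

We then prove two lower bounds for all adaptive randomized algorithms, on uniform grids with at least $5\log(eN)$ points. The first shows that $\Theta(\log^2(eN/K))$ is the exact order for each fixed $\varepsilon\le10^{-4}$. The second shows that our whole bound is optimal up to a factor $O(\log\log(1/\varepsilon))$ when $K$ is fixed, $\varepsilon$ is small and $\log N\ge C\log^5(1/\varepsilon)$. In particular, the optimal dependence on $N$ cannot be combined with the plain Monte Carlo rate $\varepsilon^{-2}$.

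## 1 Introduction

Persistence landscapes [4] turn a persistence diagram into a vector on which a model can be trained. Milićević [13] introduced LandscapeSHAP to explain such a model in terms of the diagram itself. The diagram points are the players of a cooperative game, a coalition is worth the prediction on its own landscape, and each point receives its Shapley value.

For linear models, [13] gives a closed form. For a general Lipschitz model it samples permutations, and [13, Theorem 5.6] controls all players with a number of permutations proportional to $\varepsilon^{-2}\log N$. The number of model evaluations is $N$ times larger. That paper notes that the rate $\varepsilon^{-2}$ is inherent in Monte Carlo averaging, but it gives no lower bound for other algorithms. We show that the dependence on $N$ can be improved exponentially, and we find where the improvement stops.

### Our contributions

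Let the diagram $D$ have at most $N$ points, with births and deaths in $[0,G]$. Its landscape $\Lambda(D)$ has $K\le N$ layers, sampled on a finite grid $M\subset[0,G]$. As in [13], the model $f$ is $L_f$-Lipschitz for the $1$-norm. Put
$$V=L_fK|M|G,\qquad J=\log(eN/K).$$
The landscape increases as players join, so the Shapley values satisfy $\sum_i|\varphi_i|\le L_f\|\Lambda(D)\|_1\le V/2$.

Let $n^*(\varepsilon)=n^*(\varepsilon;N,K,M)$ be the least $n$ for which some randomized algorithm evaluates $f$ at most $n$ times and achieves
$$\mathbf E\sum_i|\hat\varphi_i-\varphi_i|\le\varepsilon V$$
for all such $D$ and $f$. The algorithm knows $D$ and has unlimited computing power. It may evaluate $f$ exactly and adaptively at any vectors in $\mathbb R^{K\times M}$, whether or not they are landscapes.

**Theorem** (Theorem 3.3). *For every grid and every $0<\varepsilon\le1$,*
$$n^*(\varepsilon)=O\big(J^2\varepsilon^{-2}\log(e/\varepsilon)\big).$$

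The estimator samples the effect of moving a virtual point along each edge of a lattice in the birth-death plane. Every player then adds up these shared samples along paths to the diagonal.

Our main results are the following two lower bounds. A grid is *uniform* if it is equally spaced and contains $0$ and $G$.

**Theorem** (Theorem 4.2). *If $M$ is uniform, $|M|\ge5J$ and $\varepsilon\le10^{-4}$, then $n^*(\varepsilon)\ge J^2/1400$.*

**Theorem** (Theorem 5.5). *There are absolute constants $c,C>0$ with the following property. Let $M$ be uniform with $|M|\ge5\log(eN)$, let $\varepsilon'=K\varepsilon\le c$, and let $\log N\ge C\log^5(1/\varepsilon')$. Then*
$$n^*(\varepsilon)\ge c\,\frac{\log^2N}{\varepsilon'^2}\cdot\frac{\log(1/\varepsilon')}{\log\log(1/\varepsilon')}.$$

Both proofs use diagrams whose multiplicities double with each step towards the diagonal. Such a diagram has about $J^2$ cells that carry comparable amounts of credit. For the second bound, we hide a random Lipschitz function of two variables in each cell. Additional diagram points make the deterministic model behave like a source of independent samples of these functions.

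Section 2 fixes notation and Section 3 analyzes the estimator. Sections 4 and 5 prove the lower bounds, and Section 6 lists what remains open.

### Related works

**Estimating Shapley values.** The closest work is [13]. For general games with $N$ players, Musco and Witter [14] obtain a regression guarantee from $O(N\log N+N/\varepsilon)$ evaluations. Li, Yu and Low [12] obtain Euclidean error $\varepsilon$ from $O(N/\varepsilon^2)$ evaluations. These guarantees use other error measures, and their budgets are at least linear in $N$. Uribarri and Matakos [16] study lower bounds for exact computation in terms of interaction order. Sharing information between nearby players through Lipschitz continuity was proposed for data valuation by Ghorbani, Kim and Zou [6].

**Geometric games.** After a change of coordinates, the first landscape layer describes a union of anchored rectangles. Cabello and Chan [5] compute Shapley values for the area of such a union. Their game is given explicitly, whereas ours is a black box.

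**Parametric integration.** Our problem resembles the approximation of an expectation that depends on two parameters. Multilevel methods and lower bounds for that problem are developed in [8, 9]. Here the error is weighted by an arbitrary diagram, and one evaluation mixes many parameter values. Our paths are the Pólya urn paths that Levin and Peres [10] use to construct flows on lattices.

**Lower bound techniques.** The stopped multiscale functions of Section 5.1 adapt a construction of Ajtai, Komlós and Tusnády [1] for optimal matching. Bounding Fisher information by mutual information, also for interactive protocols, is the method of Barnes and Özgür [3]. We prove the version we need.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm on vectors.

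### 2.1 Shapley values

A *$p$-random* subset contains each element independently with probability $p$. Owen's formula [15] for the Shapley value of a game $v$ on $D$ is
$$\varphi_i=\int_0^1\mathbf E_p[v(S\cup i)-v(S)]\,dp,\tag{1}$$
where $S$ is $p$-random in $D\setminus i$. Conditioning on the presence of a second player gives
$$\varphi_i-\varphi_{i'}=\int_0^1\mathbf E_p[v(S\cup i)-v(S\cup i')]\,dp,\tag{2}$$
where $S$ is $p$-random in $D\setminus\{i,i'\}$.

### 2.2 Persistence landscapes

A diagram is a finite multiset of points $x=(b,d)$. The tent of $x$ is $\ell_x(m)=\max(0,\min(m-b,d-m))$. The entry $\Lambda(S)(k,m)$ is the $k$-th largest tent value of $S$ at $m$, or zero if $|S|<k$. LandscapeSHAP is the Shapley value of $v_f(S)=f(\Lambda(S))-f(0)$.

Let $\mu$ be counting measure times Lebesgue measure on $M\times[0,\infty)$. Let $A_x=\{(m,\tau):\tau<\ell_x(m)\}$ be the region *covered* by $x$. Write $B_S(z)$ for the number of points of $S$ that cover $z$, and put $B=B_D$. For any $\lambda\in\mathbb R^{K\times M}$ define $n_\lambda(m,\tau)=|\{k:\lambda(k,m)>\tau\}|$. Then
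$$n_{\Lambda(S)}=\min(K,B_S),\qquad\int|n_\lambda-n_{\lambda'}|\,d\mu\le\|\lambda-\lambda'\|_1,\tag{3}$$
with equality when $0\le\lambda\le\lambda'$.

### 2.3 Two inequalities

We use the following published results.

* **Cube slicing** [2]. A section of a unit cube by an affine subspace of codimension $n$ has volume at most $2^{n/2}$. Ball treats central sections, and these are the largest by the Brunn-Minkowski inequality.
* **The van Trees inequality** [7]. Let $\theta$ have density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. Let an observation come from a regular family with Fisher information $I(\theta)$. Then every estimator of $\theta$ has mean squared error at least $(\mathbf EI(\theta)+\pi^2/a^2)^{-1}$. Our families are finite mixtures with positive weights that are polynomial in $\theta$, so they are regular.

## 3 An estimator with shared samples

### 3.1 Computation

Assume $L_f=1$ by scaling. Fix an integer $h\ge1$ and put $\delta=G/h$. From every $x=(b,d)\in\delta\mathbb Z^2$ with $0\le b<d\le G$, draw a *birth edge* to $(b+\delta,d)$ and a *death edge* to $(b,d-\delta)$. There are $h(h+1)$ edges.

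Write $S+x$ for $S$ with a copy of $x$ added. For an edge $e$ from $x$ to $x'$, put $E_e=A_x\setminus A_{x'}$ and
$$\Delta_e(S)=f(\Lambda(S+x))-f(\Lambda(S+x')),\qquad w_e(S)=\mu\{z\in E_e:B_S(z)<K\}.$$
By (3), $|\Delta_e|\le w_e$.

Round player $i$ to $\tilde x_i=(\delta\lceil b_i/\delta\rceil,\delta\lfloor d_i/\delta\rfloor)$, so that $\ell_i-\delta\le\ell_{\tilde x_i}\le\ell_i$. Consider a random path from $\tilde x_i$ to the diagonal, which is empty if $\tilde x_i$ is not above the diagonal. After $t$ steps, of which $k$ were birth edges, it takes a birth edge with probability $(k+1)/(t+2)$. By induction, $k$ is uniform on $\{0,\dots,t\}$.

Let $P_i(e)$ be the probability that the path uses $e$. If $e$ starts $t$ steps away from $\tilde x_i$, then $P_i(e)\le1/(t+1)$.

**Algorithm 1.**

1. For each edge $e$, independently draw $(p_e,S_e)\in[0,1]\times2^D$ with density
$$Z_e^{-1}\,p^{|S|}(1-p)^{|D|-|S|}\,w_e(S)\,(1-p)^{-1/2},$$
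where $Z_e$ is the normalizing constant. Skip edges with $Z_e=0$, for which $\Delta_e\equiv0$.
2. Compute $\Delta_e(S_e)$ with two evaluations of $f$.
3. Return $\hat\varphi_i=\sum_eP_i(e)Y_{e,i}$, where
$$Y_{e,i}=Z_e\,\frac{\Delta_e(S_e)}{w_e(S_e)}\,\frac{\mathbf 1\{i\notin S_e\}}{\sqrt{1-p_e}}.$$

### 3.2 Rate of convergence

Define the measure $d\nu=\min(1,K/B)\,d\mu$. Let $z\in A_i$, let $p$ be uniform on $[0,1]$, and let $S$ be $p$-random in $D\setminus i$. Then $B_S(z)$ is uniform on $\{0,\dots,B(z)-1\}$. Hence
$$\int_0^1\Pr\nolimits_p(B_S(z)<K)\,dp=\min(1,K/B(z)).\tag{4}$$
This is the pivotal player computation of [13, Theorem 3.3], which extends the airport formula of [11].

**Lemma 3.1.** *If $E_e\subset A_i$, then $\mathbf EY_{e,i}=\int_0^1\mathbf E_p\Delta_e(S)\,dp$, with $S$ being $p$-random in $D\setminus i$. Moreover, $\mathbf EY_{e,i}^2\le4\nu(E_e)^2$.*

*Proof.* Multiplication by $\mathbf 1\{i\notin S\}/(1-p)$ turns the $p$-random law on $D$ into the $p$-random law on $D\setminus i$. This gives the mean. It also gives $\mathbf EY_{e,i}^2\le Z_eZ_{e,i}$, where
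$$Z_{e,i}=\int_0^1\mathbf E_p[w_e(S)]\,(1-p)^{-1/2}\,dp,\qquad S\subset D\setminus i.$$
Since $w_e$ is nonincreasing in $S$, we have $Z_e\le Z_{e,i}$. The first factor in the integrand is nonincreasing in $p$, while the second is increasing and has integral $2$. Chebyshev's integral inequality and (4) give $Z_{e,i}\le2\nu(E_e)$. ∎

Let $g_i=\nu\{(m,\tau):\ell_i(m)-\delta\le\tau<\ell_i(m)\}$ be the mass of the top strip of tent $i$.

**Lemma 3.2.** *If $E_e\subset A_i$, then $\nu(E_e)\le g_i\le|M|\delta$. Moreover, $\sum_ig_i\le VJ/h$ and $\sum_i\nu(A_i)\le V/2$.*

*Proof.* Above each $m$, the set $E_e$ is an interval of length at most $\delta$ inside $[0,\ell_i(m))$. The density of $\nu$ is at most $1$ and is nondecreasing in $\tau$. This proves the first claim.

Put $\Psi(n)=\sum_{k=1}^n\min(1,K/k)$, so that $\Psi(N)\le KJ$. Exactly $B(m,\tau)-B(m,\tau+\delta)$ top strips contain $(m,\tau)$. Therefore
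$$\sum_ig_i\le\sum_m\int_0^\infty\big[\Psi(B(m,\tau))-\Psi(B(m,\tau+\delta))\big]\,d\tau\le|M|\delta KJ.$$
Finally, $\sum_i\nu(A_i)=\int\min(K,B)\,d\mu=\|\Lambda(D)\|_1\le V/2$. ∎

**Theorem 3.3.** *Algorithm 1 makes at most $2h(h+1)$ nonadaptive evaluations, and every player satisfies*
$$\big(\mathbf E|\hat\varphi_i-\varphi_i|^2\big)^{1/2}\le L_f|M|G\,\frac{\sqrt{5+4\log h}}{h}.$$
*If $0<\varepsilon\le1$ and $h=\lceil8J\varepsilon^{-1}\sqrt{\log(2e/\varepsilon)}\rceil$, then $\mathbf E\sum_i|\hat\varphi_i-\varphi_i|\le\varepsilon V$.*

*Proof.* The differences $\Delta_e$ telescope along every path. So Lemma 3.1 gives
$$\mathbf E\hat\varphi_i=\int_0^1\mathbf E_p[f(\Lambda(S+\tilde x_i))-f(\Lambda(S))]\,dp,\qquad S\subset D\setminus i.$$
By (1), (3) and (4), the bias is at most $\nu(A_i\setminus A_{\tilde x_i})\le g_i$.

Let $a_t$ be the expectation of $\nu(E_e)$ for the edge that the path takes after $t$ steps. Then $a_t\le g_i$. The sets $E_e$ along a path are disjoint, so $\sum_ta_t\le\nu(A_i)$. Since the edges are sampled independently,
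$$\operatorname{Var}\hat\varphi_i\le4\sum_eP_i(e)^2\nu(E_e)^2\le4g_i\sum_{t\ge0}\frac{a_t}{t+1}.$$
A path has at most $h$ edges, so the variance is at most $4g_i^2(1+\log h)$. This proves the first bound.

For the second, put $R=\log(2e/\varepsilon)$. Splitting the sum at $t=\lceil1/\varepsilon\rceil$ bounds the variance by $4g_i^2R+4\varepsilon g_i\nu(A_i)$. Thus
$$\mathbf E|\hat\varphi_i-\varphi_i|\le3g_i\sqrt R+2\sqrt{\varepsilon g_i\nu(A_i)}.$$
Lemma 3.2 gives $\sum_ig_i\le\varepsilon V/(8\sqrt R)$. By the Cauchy-Schwarz inequality, the total error is at most $3\varepsilon V/8+\varepsilon V/2$. ∎

## 4 A lower bound in the number of points

### 4.1 Models built from rectangles

From now on the grid is uniform. After rescaling, $M=\{0,1,\dots,G\}$ and $L_f=1$. Given an integer $1\le W\le G/4$, put $a=\lfloor G/(4W)\rfloor$.

The diagram point *at* $(x,y)\in[0,W]^2$ is $(G/2-2ax,\,G/2+2ay)$. We also give $(m,\tau)$ the coordinates $(x,y)$ determined by
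$$m=G/2+a(y-x),\qquad\tau=a(x+y).$$
The point at $(x_0,y_0)$ then covers exactly those locations with $x<x_0$ and $y<y_0$.

Let $R\subset[0,W]^2$ be a half-open rectangle with one side of integer length $k$. For each value of the other coordinate, exactly $ak$ positions along that side have $m\in M$. For fixed $m$ we have $d\tau=2a\,dx=2a\,dy$. Hence $\mu(R)=2a^2\operatorname{area}(R)$. Define
$$\operatorname{cov}_R(\lambda)=\frac1{2a^2}\int_Rn_\lambda\,d\mu.$$

Call $F:\mathbb R^{K\times M}\to\mathbb R$ *admissible* if, for a fixed family of disjoint such rectangles,
$$|F(\lambda)-F(\lambda')|\le\sum_R|\operatorname{cov}_R(\lambda)-\operatorname{cov}_R(\lambda')|.$$
By (3), the model $2a^2F$ is then $1$-Lipschitz. Also $V/(2a^2)\le64KW^2$, because $a\ge G/(8W)$.

Fix a diagram and a distribution on admissible functions. By fixing the random seed, we obtain a deterministic algorithm that makes at most $n^*(\varepsilon)$ evaluations and satisfies
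$$\mathbf E\sum_i|\hat\varphi_i-\varphi_i(v_F)|\le64\varepsilon KW^2,\tag{5}$$
where the expectation is now over $F$.

### 4.2 Information in linear measurements

One exact real number can encode arbitrarily many signs. We prevent this by adding noise to the coefficients of the model. The noise must be bounded, so that the model remains Lipschitz.

A random vector $\xi$ is *$\kappa$-subgaussian* if $\mathbf Ee^{\langle u,\xi-\mathbf E\xi\rangle}\le e^{\kappa^2|u|^2/2}$ for all $u$.

**Lemma 4.1.** *Let $\sigma$ be a finite vector of independent signs, and let $\xi=\xi(\sigma)\in\mathbb R^k$ be $\kappa$-subgaussian. Let $\zeta$ be independent of $\sigma$ and uniform on $[-\beta/2,\beta/2]^k$. Let $\Pi$ be the list of answers obtained by a deterministic algorithm that makes $n$ adaptive linear measurements of $\xi+\zeta$. With $\bar\kappa^2=\kappa^2+\beta^2$, we have*
$$\mathbf E\big|\mathbf E[\sigma\mid\Pi]-\mathbf E\sigma\big|^2\le6n\log(21\bar\kappa/\beta).$$

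*Proof.* We may assume that $\mathbf E\xi=0$, that $n\le k$, and that the measured directions are orthonormal. Indeed, we can apply Gram-Schmidt and replace redundant measurements by new ones, which can only increase the left side.

Let $P_y$ be the $n\times k$ matrix of directions used when the answers are $y$. If we complete the directions to an orthonormal basis, the map from $\mathbb R^k$ to all $k$ answers is a volume preserving bijection, by Fubini's theorem and induction. So the density of $\Pi$ at $y$ equals the density at $y$ of $P(\xi+\zeta)$ for the *fixed* matrix $P=P_y$. The same holds conditionally on $\sigma$.

For fixed $P$, the density $g$ of $P\zeta$ is log-concave. By cube slicing it is at most $g_0=(\sqrt2/\beta)^n$. Hence
$$g\big(\tfrac{x+y}2\big)\ge\sqrt{g(x)g(y)}\ge g(x)\sqrt{g(y)/g_0}.$$
Multiply by $e^{\langle u,x+y\rangle/2}$ and integrate over $x$. Hoeffding's lemma on the left and Jensen's inequality on the right give
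$$2^ne^{\beta^2|u|^2/8}\ge e^{\langle u,y\rangle/2}\sqrt{g(y)/g_0}.$$
It follows that
$$\mathbf Eg(y-P\xi)\le4^ng_0\exp\big(-\langle u,y\rangle+\bar\kappa^2|u|^2/2\big).$$

Take $u=y/\bar\kappa^2$. Then the density of $\Pi$ is at most $A^np_0$, where $p_0$ is the density of $\mathcal N(0,\bar\kappa^2I_n)$ and $A=8\sqrt\pi\,\bar\kappa/\beta$. Consequently
$$\mathbf E\frac{|\Pi|^2}{4\bar\kappa^2}\le\log\mathbf Ee^{|\Pi|^2/(4\bar\kappa^2)}\le n\log(\sqrt2A).$$
The conditional density $p(\cdot\mid\sigma)$ of $\Pi$ is at most $g_0$. So the mutual information satisfies
$$I(\sigma;\Pi)\le\mathbf E\log\frac{p(\Pi\mid\sigma)}{p_0(\Pi)}\le n\log A+\mathbf E\frac{|\Pi|^2}{2\bar\kappa^2}\le3n\log(21\bar\kappa/\beta).$$

Finally, $\sigma$ is $1$-subgaussian. The variational formula for relative entropy gives
$$\langle u,\mathbf E[\sigma\mid\Pi]-\mathbf E\sigma\rangle-|u|^2/2\le\mathrm{KL}\big(\mathrm{Law}(\sigma\mid\Pi)\,\|\,\mathrm{Law}(\sigma)\big).$$
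Maximizing over $u$ and averaging bounds the left side of the lemma by $2I(\sigma;\Pi)$. ∎

### 4.3 A diagram with doubling multiplicities

**Theorem 4.2.** *If $M$ is uniform, $|M|\ge5J$ and $\varepsilon\le10^{-4}$, then $n^*(\varepsilon)\ge J^2/1400$.*

*Proof.* Let $W=q=\max(1,\lfloor\log_4(N/K)\rfloor)$. Then $J/4\le q\le J$ and $G\ge4W$. At each $s\in\{1,\dots,q\}^2$ place $n_s=K2^{2q-s_1-s_2}$ points. In total there are $K(2^q-1)^2\le N$ points. The square $R_s=s+[-1,0)^2$ is covered by $B_s=\sum_{s'\ge s}n_{s'}$ of them, and $K\le B_s\le4n_s$.

Let $c_s=\frac23\sigma_s+\zeta_s$, where the $\sigma_s$ are uniform signs, the $\zeta_s$ are uniform on $[-\frac13,\frac13]$, and all are independent. The model
$$F=\sum_sc_s\operatorname{cov}_{R_s}$$
is admissible, and each evaluation is one linear measurement of $(c_s)$.

By symmetry and efficiency, the game defined by $\operatorname{cov}_{R_s}$ gives $K/B_s$ to every point that covers $R_s$ and zero to the others. So a point at $s$ has Shapley value
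$$\Phi(s)=\sum_{s'\le s}c_{s'}K/B_{s'}.$$
Setting $\Phi=0$ on the axes, we can invert this relation:
$$c_s=\frac{B_s}K\big[\Phi(s)-\Phi(s-(1,0))-\Phi(s-(0,1))+\Phi(s-(1,1))\big].$$

Estimate $\Phi(s)$ by the average of $\hat\varphi_i$ over the points at $s$, and define $\hat c_s$ by the same formula. The error in $\Phi(s)$ enters these estimates with total weight at most $\frac{4n_s}K(1+\frac12+\frac12+\frac14)=9n_s/K$. By (5),
$$\mathbf E\|\hat c-c\|_1\le576\,\varepsilon q^2<q^2/12.$$

Suppose the algorithm makes $n\le q^2/84$ evaluations. Lemma 4.1 with $\kappa=\beta=2/3$ gives $\mathbf E|\mathbf E[\sigma\mid\Pi]|^2\le21n\le q^2/4$. By the Cauchy-Schwarz inequality, the expected number of $s$ for which $\hat c_s$ has the wrong sign is at least
$$\tfrac12\sum_s\big(1-\mathbf E|\mathbf E[\sigma_s\mid\Pi]|\big)\ge q^2/4.$$
Each wrong sign costs at least $1/3$, which is a contradiction. Thus $n^*(\varepsilon)>q^2/84\ge J^2/1400$. ∎

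## 5 A joint lower bound in the number of points and the accuracy

Until Theorem 5.5 we take $K=1$. Let $\eta>0$ be smaller than a sufficiently small absolute constant. Let $q\ge C_0\log^5(1/\eta)$ be an integer, where $C_0$ is a sufficiently large absolute constant. Put
$$L=\lfloor\log_{25}(1/\eta)\rfloor,\qquad\gamma=\frac1{16\sqrt L},\qquad\mathcal P=(5^{-L}\mathbb Z)^2\cap(0,1]^2.$$
Then $1/(25\eta)\le|\mathcal P|\le1/\eta$. Norms of functions on the unit square are taken with respect to the uniform probability measure on $\mathcal P$.

### 5.1 Random Lipschitz functions

The lines on which $x_1$, $x_2$ or $x_1+x_2$ lies in $5^{-j}\mathbb Z$ cut the unit square into $2\cdot25^j$ triangles of *level* $j$. Below, $T$ ranges over the triangles of levels $0\le j<L$, and $j$ denotes the level of $T$.

Triangulate the triangle with corners $(0,0),(5,0),(0,5)$ in the same way, with unit mesh. Let $\psi$ be the continuous piecewise affine function with values $1,-2,1$ at $(1,1),(2,1),(3,1)$ and value zero at all other vertices. Transport $\psi$ to $T$ by a translation and a scaling by $\pm5^{-j-1}$, multiply it by $5^{-j-2}$, and extend it by zero. The resulting function $\psi_T$ vanishes on the boundary of $T$, is affine on each triangle of level $j+1$, and satisfies
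$$|\nabla\psi_T|\le1,\qquad|\psi_T|\le5^{-j},\qquad\|\psi_T\|_2^2\ge c\,625^{-j}.$$
Since $\psi_T$ is a second difference of lattice translates of a hat function, it is orthogonal on $\mathcal P$ to every affine function. Each coarser $\psi_{T'}$ is affine on $T$, so the $\psi_T$ are pairwise orthogonal.

Let $\theta=(\theta_T)$ satisfy $|\theta_T|\le5^j\eta$. Then $|\theta_T|\le\frac12$ and $|\theta|^2\le625^L\eta^2\le1$. Draw independent signs $\sigma_T$ with means $\theta_T$, and independent $\zeta_T$ uniform on $[-\frac1{2L},\frac1{2L}]$. Proceeding from coarse to fine levels, let $Z_T$ be the gradient on $T$ of $\sum_{T'\supsetneq T}\xi_{T'}\psi_{T'}$, and set
$$\xi_T=\gamma\sigma_T\mathbf 1\{|Z_T|\le\tfrac14\},\qquad H=\sum_T(\xi_T+\zeta_T)\psi_T.$$
Once $|Z_T|>\frac14$, all further coefficients $\xi$ inside $T$ vanish. Hence $|\nabla H|\le\frac14+\gamma+\frac12\le1$. The function $H$ vanishes on the boundary of the square, so $|H|\le\frac12$.

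The mean of $H$ is
$$\bar H_\theta=\sum_T\gamma\alpha_T\theta_T\psi_T,\qquad\alpha_T=\Pr\nolimits_\theta(|Z_T|\le\tfrac14).$$
Here $\alpha_T$ depends only on the parameters of the triangles that strictly contain $T$. Write each sign as $(\sigma_T-\theta_T)+\theta_T$. This splits $Z_T$ into a martingale with second moment at most $\gamma^2L$ and a drift of norm at most $\gamma\sqrt L$. So $\mathbf E|Z_T|^2\le4\gamma^2L=1/64$, and therefore $\alpha_T\ge3/4$.

The same splitting writes $\langle u,\xi\rangle$ as a martingale plus a variable bounded by $\gamma|u|$. By Hoeffding's lemma, each part is $\gamma|u|$-subgaussian. The Cauchy-Schwarz inequality shows that $\xi$ is $2\gamma$-subgaussian.

Now let $s$ range over $\{1,\dots,q\}^2$ and let $\omega$ range over a finite set $\Omega$. Draw independent parameters $\theta_{s,T}$ from the prior of Section 2.3 on $[-5^j\eta,5^j\eta]$. Given these, let the $H_{s,\omega}$ be independent copies of $H$ with parameter $\theta_s$. The coefficients of all the functions with a given $\omega$ form a *block*.

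**Proposition 5.1.** *Suppose a deterministic algorithm makes $n\le c\,q^2L/(\eta^2\log(2L))$ adaptive linear measurements, each involving a single block. Let $\Pi$ be its list of answers, and let $\theta'$ be a conditionally independent copy of $\theta$ given $\Pi$. Then*
$$\sum_s\mathbf E\|\bar H_{\theta_s}-\bar H_{\theta'_s}\|_1\ge c\,\eta q^2.$$

*Proof.* First fix $\theta$. The law of $\Pi$ given all the signs does not depend on $\theta$. So the score of $\Pi$ for $\theta_{s,T}$ is
$$(1-\theta_{s,T}^2)^{-1}\sum_\omega\mathbf E_\theta[\sigma_{s,T,\omega}-\theta_{s,T}\mid\Pi].$$
The blocks, together with their signs, remain conditionally independent as the answers arrive. Each answer changes the conditional law of only one block. The summands are therefore final values of martingales that start at zero and never move at the same step, so they are uncorrelated.

Apply Lemma 4.1 to all blocks together, with $\kappa=2\gamma$ and $\beta=1/L$. The Fisher informations satisfy
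$$\sum_{s,T}I_{s,T}(\theta)\le Cn\log(2L)\le q^2L/\eta^2.\tag{6}$$

Let $\bar I_{s,T}$ be the prior mean of $I_{s,T}$. Conditioning on all parameters except $\theta_{s,T}$ can only lower the expected conditional variance, and it fixes $\alpha_{s,T}\ge3/4$. The van Trees and Jensen inequalities give
$$\mathbf E\operatorname{Var}(\alpha_{s,T}\theta_{s,T}\mid\Pi)\ge\frac{9}{16}\cdot\frac{25^j\eta^2}{25^j\eta^2\bar I_{s,T}+\pi^2}.$$
By orthogonality of the $\psi_T$,
$$\sum_s\mathbf E\|\bar H_{\theta_s}-\bar H_{\theta'_s}\|_2^2\ge c\gamma^2\eta^2\sum_{s,T}\frac{25^{-j}}{25^j\eta^2\bar I_{s,T}+\pi^2}\ge c\gamma^2\eta^2\,\frac{2Lq^2}{\frac12+\pi^2}.$$
The last step uses Jensen's inequality and (6), since the weights $25^{-j}$ sum to $2Lq^2$.

Let $X=\bar H_{\theta_s}(x)-\bar H_{\theta'_s}(x)$, with $s$ and $x\in\mathcal P$ independent and uniform. We have shown that $\mathbf EX^2\ge c\eta^2$. Under the prior, $\bar H_{\theta_s}(x)$ is a sum of $L$ martingale differences, one per level, each bounded by $\gamma\eta$. Azuma's inequality gives $\mathbf EX^4\le C\eta^4$. By Hölder's inequality,
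$$\mathbf E|X|\ge(\mathbf EX^2)^{3/2}(\mathbf EX^4)^{-1/2}\ge c\eta.\qquad∎$$

### 5.2 The diagram and the model

Put $r=\lceil30\log(1/\eta)\rceil$, $w=\lfloor q/r\rfloor$ and $W=2q+1+rw\le3q+1$. Along the antidiagonal of $[0,W]^2$, place corner to corner one *main square* of side $2q+1$ and $r$ *selector squares* of side $w$. A diagram point placed in one square covers no part of another. We use local coordinates in each square.

**The main square.** For each $s\in\{1,\dots,q\}^2$, *cell* $s$ contains two kinds of points:

* $2^{2q-s_1-s_2}$ *ordinary points* at $2s+x$ for each $x\in\mathcal P$, making $n_s=2^{2q-s_1-s_2}|\mathcal P|$ in all;
* $18n_s$ *caps* at $2s+(1,1)$.

The *blockers* of $s$ are its caps and all points of the cells $s'\ge s$ with $s'\ne s$. Their number $b_s$ satisfies
$$b_s\ge18n_s,\qquad b_s+n_s\le76n_s.\tag{7}$$
For a set $O$ of ordinary points of cell $s$, let $x_O$ be the coordinatewise maximum of their offsets $x$, with $x_\varnothing=(0,0)$. Define
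$$X_s(\lambda)=\big(\operatorname{cov}_{2s+[0,1)\times[-1,0)}(\lambda),\ \operatorname{cov}_{2s+[-1,0)\times[0,1)}(\lambda)\big)\in[0,1]^2.$$
All the rectangles used here are disjoint. If $S$ contains a blocker of $s$, then $X_s(\Lambda(S))$ has a coordinate equal to $1$. Otherwise $X_s(\Lambda(S))=x_O$, where $O$ consists of the ordinary points of cell $s$ in $S$.

**The selector squares.** In each of them, place $2^{3q-j}$ points at $(jw/(3q),w)$ for $j=1,\dots,3q$. Let $Y_k(\lambda)$ be $3q/w^2$ times $\operatorname{cov}$ of the $k$-th selector square. Then $Y_k(\Lambda(S))$ is the largest $j$ represented in $S$ in that square, or zero if there is none.

Let $\omega(\lambda)\in\Omega=\{0,\dots,3q\}^r$ be the coordinatewise rounding of $Y(\lambda)$, with a fixed rule for ties. Put
$$\rho(\lambda)=\frac{w^2}{3q}\Big(\frac12-\|Y(\lambda)-\omega(\lambda)\|_\infty\Big).$$
On the landscape of any coalition, $\rho$ equals $\rho_0=w^2/(6q)\ge q/(24r^2)$.

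The whole diagram has at most $19\cdot4^q/\eta+r8^q\le16^q$ points.

**The model.** Define
$$u(\lambda)=\sum_sH_{s,\omega(\lambda)}(X_s(\lambda)),\qquad F(\lambda)=\max\big(-\rho(\lambda),\min(\rho(\lambda),u(\lambda))\big).$$

**Lemma 5.2.** *The model $F$ is admissible, and each evaluation is determined by one linear measurement of one block.*

*Proof.* The quantities $\omega(\lambda)$, $\rho(\lambda)$ and $X_s(\lambda)$ do not depend on the random coefficients, and $u(\lambda)$ is linear in block $\omega(\lambda)$. This proves the second claim.

If $\omega(\lambda)=\omega(\lambda')$, then $|F(\lambda)-F(\lambda')|$ is at most the larger of $|u(\lambda)-u(\lambda')|$ and $|\rho(\lambda)-\rho(\lambda')|$. Both obey the required bound, the first because each $H_{s,\omega}$ is $1$-Lipschitz. If the roundings differ in coordinate $k$, then
$$|F(\lambda)-F(\lambda')|\le\rho(\lambda)+\rho(\lambda')\le\frac{w^2}{3q}|Y_k(\lambda)-Y_k(\lambda')|.$$
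The right side is the change in $\operatorname{cov}$ of the $k$-th selector square. ∎

### 5.3 Recovering the mean functions from the credit

For $g:\mathcal P\to\mathbb R$ and an ordinary point $i$ of cell $s$, define
$$(\mathcal A_sg)(i)=\int_0^1(1-p)^{b_s-1}\,\mathbf E_p\,g(x_{O\cup i})\,dp,$$
where $O$ is $p$-random among the other ordinary points of the cell. In the next two lemmas, sums over $i$ run over the ordinary points of cell $s$.

**Lemma 5.3.** *We have $\sum_i|(\mathcal A_sg)(i)|\ge\|g\|_1/152$.*

*Proof.* Write $n=n_s$ and $b=b_s$. Grouping by $|O|=k$ gives
$$(\mathcal A_sg)(i)=\sum_{k=0}^{n-1}t_k\,\mathbf E\big[g(x_{O\cup i})\,\big|\,|O|=k\big],\qquad t_k=\binom{n-1}k\frac{k!\,(b+n-2-k)!}{(b+n-1)!}.$$
By (7), $nt_0\ge1/76$ and $t_{k+1}/t_k=(n-1-k)/(b+n-2-k)\le1/18$.

If $i$ is uniform and $|O|=k$, then $O\cup i$ is a uniform $(k+1)$-subset. For its maximum to equal a given $x\in\mathcal P$, either one member has offset $x$, or two distinct members lie in the row and the column of $x$. For $k\ge1$ this has probability at most
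$$\frac{k+1}{|\mathcal P|}+\frac{2k(k+1)}{|\mathcal P|}\le\frac{6^k}{|\mathcal P|}.$$
The sum in the lemma is therefore at least $nt_0\|g\|_1\big(1-\sum_{k\ge1}3^{-k}\big)\ge\|g\|_1/152$. ∎

By symmetry, the caps of cell $s$ have a common Shapley value $\varphi_s^\circ$ in the game $v_F$.

**Lemma 5.4.** *We have $\sum_i\mathbf E\big|\varphi_i-\varphi_s^\circ-(\mathcal A_s\bar H_{\theta_s})(i)\big|\le C\eta^2$.*

*Proof.* Apply (2) to $i$ and a cap $i'$ of cell $s$. The landscapes of $S\cup i$ and $S\cup i'$ have the same $\omega$ and the same $\rho=\rho_0$. Every cell $s'\ne s$ contributes the same term to both values of $u$. Indeed, if $s'\le s$ then both $i$ and $i'$ block it, and otherwise neither affects $X_{s'}$.

If $S$ contains a blocker of $s$, the two values of $F$ thus agree. With the remaining probability $(1-p)^{b_s-1}$, the values of $u$ differ by $H_{s,\omega}(x_{O\cup i})$. Given $p$, this event, the set $O$ and the vector $\omega$ are independent. It remains to remove the clipping and to average over $\omega$.

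*Clipping.* Fix any coalition. The cells that contain one of its points and are not blocked form an antichain, so there are at most $q$ of them. Only these cells contribute to $u$. Under the prior their terms are independent, centered and bounded by $\frac12$. By Hoeffding's inequality and the choice of $C_0$,
$$\Pr(|u|>\rho_0)\le2e^{-2\rho_0^2/q}\le2\eta^2.$$
Clipping changes the difference of the two values of $u$ by at most $\frac12$, and only when one of them exceeds $\rho_0$ in absolute value. Its expected effect on $\varphi_i-\varphi_s^\circ$ is therefore at most $2\eta^2/b_s$.

*Averaging.* Suppose $2^{1-3q}\le p\le\frac12$. For $j<3q$, the probabilities $\Pr_p(Y_k\le j)$ are the numbers $(1-p)^t$ with $t=1,3,7,\dots,2^{3q}-1$. The first of these is at least $\frac12$, the last is at most $\frac12$, and each is at least the cube of the previous one. So one of them lies in $[\frac18,\frac12]$, and $Y_k$ has no atom heavier than $\frac78$.

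The $Y_k$ are independent, so every value of $\omega$ has probability at most $(7/8)^r\le\eta^4$. Given $\theta$, the variable $\sum_\omega\Pr_p(\omega)H_{s,\omega}(x)$ therefore has mean $\bar H_{\theta_s}(x)$ and standard deviation at most $\eta^2$. For all other $p$ we bound its deviation by $1$.

In total, the expected error for player $i$ is at most
$$3\eta^2/b_s+2^{1-3q}+2^{-b_s}/b_s.$$
Multiply by $n_s\le\min(b_s,4^q/\eta)$. The claim follows from $b_s\ge18|\mathcal P|\ge1/(2\eta)$ and the lower bound on $q$. ∎

### 5.4 The lower bound

**Theorem 5.5.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be uniform with $|M|\ge5\log(eN)$, let $\varepsilon'=K\varepsilon\le c$, and let $\log N\ge C\log^5(1/\varepsilon')$. Then*
$$n^*(\varepsilon)\ge c\,\frac{\log^2N}{\varepsilon'^2}\cdot\frac{\log(1/\varepsilon')}{\log\log(1/\varepsilon')}.$$

*Proof.* A model may ignore all layers but the first, so $n^*(\varepsilon;N,K,M)\ge n^*(K\varepsilon;N,1,M)$. It suffices to treat $K=1$.

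Take $q=\lfloor\log_{16}N\rfloor$ and $\eta=C_1\varepsilon$, with $C_1$ chosen below. The hypotheses ensure that $q\ge C_0\log^5(1/\eta)$ and $G\ge12q+4\ge4W$. So the construction of Section 5.2 fits in the grid and has at most $N$ points. By (5), a deterministic algorithm with $n^*(\varepsilon)$ evaluations has expected total error at most $1024\,\varepsilon q^2$. By Lemma 5.2, we can simulate it with as many single-block measurements. Let $\Pi$ be their list of answers.

For an ordinary point $i$ of cell $s$, let $\hat e_i$ be $\hat\varphi_i$ minus the average estimate over the caps of $s$. There are more caps than ordinary points. Hence the total error of the $\hat e_i$ as estimates of $\varphi_i-\varphi_s^\circ$ is at most the total error of $\hat\varphi$. Lemma 5.4 gives
$$\sum_s\sum_i\mathbf E\big|\hat e_i-(\mathcal A_s\bar H_{\theta_s})(i)\big|\le C(\varepsilon+\eta^2)q^2.$$
Since $\hat e$ is a function of $\Pi$, the same bound holds for a conditionally independent copy $\theta'$. The triangle inequality and Lemma 5.3 yield
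$$\sum_s\mathbf E\|\bar H_{\theta_s}-\bar H_{\theta'_s}\|_1\le C(\varepsilon+\eta^2)q^2.$$

Choose $C_1$ large, and then the upper bound on $\varepsilon$ small. The right side is then less than the bound $c\eta q^2$ of Proposition 5.1. So the hypothesis of that proposition fails, which means that
$$n^*(\varepsilon)>\frac{c\,q^2L}{\eta^2\log(2L)}.\qquad∎$$

**Remark 5.6.** Repeated points are not essential in either lower bound. By the stability theorem [13, Theorem 5.10], we can separate them while changing the Shapley values arbitrarily little, uniformly over all $1$-Lipschitz models.

## 6 Discussion

On sufficiently fine uniform grids and at fixed small accuracy, the worst-case cost of explaining a Lipschitz landscape model is $\Theta(\log^2(eN/K))$ evaluations. For fixed $K$, and in the range of Theorem 5.5, the joint dependence on $N$ and $\varepsilon$ is determined up to a factor $O(\log\log(1/\varepsilon))$.

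These bounds count model evaluations only. Algorithm 1 still reads the whole diagram, and we claim no speedup for diagrams with a few hundred points. Three questions remain open.

1. Can the factor $\log\log(1/\varepsilon)$ be removed? It enters through Lemma 4.1, because the bounded noise has amplitude of order $1/L$ while the signs have amplitude of order $1/\sqrt L$.
2. How does the cost depend on $\varepsilon$ when $K$ grows, or when $N$ is only polynomial in $1/\varepsilon$? Theorem 4.2 is uniform in $K$, but Theorem 5.5 uses one layer and needs larger diagrams.
3. Our hard diagrams have exponentially varying density. Can the factor $\log^2N$ be reduced for the persistence diagrams of random point clouds?
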